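\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{bm, amssymb, amsmath, amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\sv}{\,|\,}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}
\newcommand{\by}{\bm{y}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\jp}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{When a few linear combinations suffice for\\ Gaussian process prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
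\maketitle

\begin{abstract}
Gaussian process (GP) prediction can be accelerated by conditioning on $r$ linear
combinations of the data. The available error bounds deteriorate as the data
become dense, and so they leave open whether $r$ must grow with the sample size.
This work gives necessary and sufficient conditions on a stationary kernel, in
any dimension, for a fixed $r$ to achieve a given statistical efficiency for
every design and every noise level. For spectral measures of temperate growth,
prediction across a gap has this property exactly when every high-frequency limit
of the spectral measure is a polynomial. Prediction from the nearby data together
with $r$ linear combinations of the rest has it exactly when every such limit is
constant. The latter is an averaged form of the condition that Stein proposed for
the screening effect, and we prove that it is also necessary and sufficient for
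uniform screening under infill. For kernels that are analytic away from the
origin, no growth assumption is needed. Apart from finite-rank kernels, either
some hole can be predicted perfectly from its surroundings and no fixed $r$ works
there, or the Kullback-Leibler error is $\mathcal{O}(\exp(-cr^{1/d}))$ for all
separated regions, uniformly in the design and the noise. We close by classifying
several standard models.
\end{abstract}

\section{Introduction} \label{sec:intro}

A recurring task in spatial statistics is to predict a random field over a whole
region, with uncertainties, from a very large number of measurements. Let $f$ be a
mean-zero stationary GP on $\R^d$ with a continuous, nonzero covariance function
\begin{equation*}
  K(x-x') = \Cov(f(x),f(x')) = \int_{\R^d} e^{i\om\cdot(x-x')}\dif\mu(\om),
\end{equation*}
where $\mu$ is the \emph{spectral measure}. We observe $y_i=f(x_i)+\eps_i$ at $n$
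sites in a compact set $\D$, with independent errors
$\eps_i\sim\mathcal{N}(0,\tau_i^2)$, $\tau_i\geq0$. The goal is the conditional
distribution of the vector $\bm{f}$ of values of $f$ at $m$ sites in a compact set
$\D'$. A choice of both collections of sites and of the noise variances will be
called a \emph{design}. Exact prediction requires factorizing the covariance matrix
$\bS$ of $\by$, and so for large $n$ one conditions on something smaller than $\by$.

The most common choice is the nearby data \cite{vecchia}. Its justification is the
\emph{screening effect}, by which distant measurements add little once the close ones
are known. Stein \cite{stein2002,stein2011} asked when this effect holds. He proposed
that the essential condition on a spectral density $g$ is
\begin{equation} \label{eq:stein}
  \lim_{|\om|\to\infty}\ \sup_{|\xi|\leq R}
  \left|\frac{g(\om+\xi)}{g(\om)}-1\right| = 0
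  \qquad\text{for every } R<\infty,
\end{equation}
made a conjecture to this effect, and proved special cases (see also \cite{bao}). His
examples show that screening can fail for particular designs even under
(\ref{eq:stein}).

Arora and Geoga \cite{ag} recently proposed conditioning instead on $r$ dense linear
combinations $\bs=\bQ^T\by$. When $\D$ and $\D'$ are separated, they bound the error
in terms of a polynomial approximation of $K$, which converges rapidly if $K$ is
smooth away from the origin. They also suggest combining their summaries with nearest
neighbors. Their Kullback-Leibler (KL) bound, however, is multiplied by $n$, by $m$,
by the condition number of $\bS$, and by the norm of the inverse of
$V[\bm{f}\sv\by]$. All of these diverge as the design is refined. The bound therefore
does not say whether a fixed number of linear combinations retains the information in
an arbitrarily large dataset.

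In this work, we characterize the kernels for which it does. The conditions are
stated in terms of the limits of $\mu$, translated and normalized, at infinite
frequency. There are three main results.
\begin{enumerate}
\item For separated regions, a fixed $r$ suffices if and only if all of these limits
are polynomials. The KL error has its own exact criterion (Theorem \ref{thm:gap}).
\item When nearby data are present and are kept, a fixed $r$ suffices if and only if
all of the limits are constant. This averaged form of (\ref{eq:stein}) is also
equivalent to uniform screening under infill (Theorem \ref{thm:near}).
\item If $K$ is analytic away from the origin, convergence at the rate
$\exp(-cr^{1/d})$ follows from the purely qualitative assumption that no point is
determined by the field on a shell around it. Except for finite-rank kernels, this
assumption is necessary for convergence at any rate (Theorem \ref{thm:analytic}).
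\end{enumerate}
The first two results assume that the local mass of $\mu$ changes at most
polynomially, as it does in the usual models of finite smoothness. We show that this
assumption cannot simply be removed. The third result does not use it.

While these characterizations are new to our knowledge, they have classical
relatives. For the past and future of a time series, the corresponding questions were
answered by Helson and Sarason \cite{hs}, whose criterion also features a polynomial,
and by the theory in \cite{ir,peller}. Those proofs rest on one-dimensional Hardy space
theory. We use instead the weighted spaces and localizations at infinity of
H\"ormander \cite[Ch.~10]{hormander}, operator estimates in the style of Rochberg
\cite{rochberg}, and a compact commutator of the kind studied by Cordes \cite{cordes}.
Compactness plays a similar role in the characterization by Kirchner and Bolin
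\cite{kb} of asymptotically optimal prediction under a misspecified kernel. The
estimate behind Theorem \ref{thm:analytic} has a one-dimensional antecedent in
\cite{lm}, and conditions for perfect interpolation are studied in \cite{lr}.
Quantitative screening and low-rank results for Green's functions of elliptic
operators are given in \cite{sso,afm}.

Section \ref{sec:conditioning} defines the worst-case losses and gives the two
spectral characterizations. Section \ref{sec:exp} treats exponential convergence, and
Section \ref{sec:demo} applies the results to specific kernels.

\section{Conditioning on Linear Combinations for Arbitrary Designs}
\label{sec:conditioning}

We write $B_R$ for the closed ball of radius $R$ about the origin and
$\jp{\xi}=(1+|\xi|^2)^{1/2}$. For a set $A\subset\R^d$, $H(A)$ is the closed linear span
of $\{f(x):x\in A\}$ and $P_A$ is the orthogonal projection onto it. The singular value
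$s_j(T)$ of a bounded operator is the supremum, over $j$-dimensional subspaces, of
$\min\|Th\|/\|h\|$. Thus $T$ is compact exactly when $s_j(T)\to0$. All proofs are
collected in the appendix.

\subsection{Probabilistic idea: worst-case efficiency}

Fix a radius $\delta>0$. The \emph{near} data $\by_N$ are the measurements at distance
less than $\delta$ from $\D'$, and the \emph{far} data $\by_F$ are the rest. We
approximate $\bm{f}\sv\by$ by $\bm{f}\sv(\by_N,\bs)$, where $\bs=\bQ^T\by_F\in\R^r$ and
$\bQ$ may depend on the design. If $\dist(\D,\D')\geq\delta$, there are no near data and
this is the method of \cite{ag}. We call that the \emph{separated} case. If $r=0$, it is
kriging from a local neighborhood. The two measures of error are
\begin{equation*}
  L(\bQ)=\max_h\left(1-\frac{V[h\sv\by]}{V[h\sv\by_N,\bs]}\right),
  \qquad
  \mathrm{KL}(\bQ)=\mathbb{E}\,D_{KL}\bigl(\bm{f}\sv\by\ \|\ \bm{f}\sv\by_N,\bs\bigr),
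\end{equation*}
where $h$ runs over linear combinations of the entries of $\bm{f}$, and $0/0$ is read
as one. The first is the largest loss of efficiency for any predictand. Their worst-case
values are
\begin{equation*}
  \Loss_r=\sup_{\text{designs}}\ \min_{\bQ}L(\bQ),
  \qquad
  \KL_r=\sup_{\text{designs}}\ \min_{\bQ}\mathrm{KL}(\bQ).
\end{equation*}
These depend only on $r$, the kernel and the geometry. The following consequence of
classical canonical correlation analysis is our starting point.

\begin{proposition} \label{prop:cca}
For a given design, let $\rho_1\geq\rho_2\geq\cdots$ be the canonical correlations of
$\bm{f}$ and $\by_F$ given $\by_N$. Then
\begin{equation*}
  \min_{\bQ}L(\bQ)=\rho_{r+1}^2,
  \qquad
  \min_{\bQ}\mathrm{KL}(\bQ)=-\frac12\sum_{j>r}\log(1-\rho_j^2).
\end{equation*}
In the separated case, the same formulas with $\rho_j=s_j(P_{\D}P_{\D'})$ give
$\Loss_r$ and $\KL_r$.
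\end{proposition}

Near data make the worst case harder to identify, because conditioning can either
create or remove dependence. The next observation bounds all designs by a single
operator. For a finite measure $\phi$, write $f(\phi)=\int f\dif\phi$. For a linear
combination $e$ of field values and errors, let $e^\circ$ be the part that involves the
field.

\begin{proposition} \label{prop:comm}
Let $\chi$ be a real function that equals one on $\D'$ and vanishes at distance at
least $\delta$ from $\D'$. Suppose that $T$ is a bounded operator such that
\begin{equation} \label{eq:comm}
  \Cov\bigl(Tf(\phi),f(\psi)\bigr)
  =\iint\bigl(\chi(x)-\chi(x')\bigr)K(x-x')\dif\phi(x)\dif\psi(x')
\end{equation}
for all real, finitely supported $\phi,\psi$ on $\D\cup\D'$. In any design, let $e_1$ and
$e_2$ be the residuals, after regression on $\by_N$, of linear combinations of $\bm{f}$
and of $\by_F$ respectively. Then $\Cov(e_1,e_2)=\Cov(Te_1^\circ,e_2^\circ)$.
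Consequently, $\Loss_r\leq s_{r+1}(T)^2$.
\end{proposition}

The noise does not appear in $T$ because a diagonal covariance matrix commutes with
multiplication by $\chi$.

\subsection{High-frequency structure in spectral measures}

We call $\mu$ \emph{temperate} if, for some $R_0$, $C$ and $N$, its local mass
$M(\om)=\mu(\om+B_{R_0})$ satisfies
\begin{equation} \label{eq:temperate}
  M(\om+\xi)\leq C\jp{\xi}^N M(\om),\qquad \om,\xi\in\R^d.
\end{equation}
This holds if $\mu$ has a density comparable to a power of $|\om|$ at infinity, and it
is preserved by sums and tensor products. It allows atoms, zeros, oscillation and long
memory.

A \emph{tangent} of $\mu$ is a vague limit of measures
$\mu_n=\mu(\om_n+\cdot)/M(\om_n)$ with $|\om_n|\to\infty$. Under (\ref{eq:temperate}),
every such sequence has a convergent subsequence, and the limit is nonzero. A tangent
describes the field as seen through a narrow band of very high frequencies. We call it
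\emph{polynomial} or \emph{constant} if it has a density of that form. The same
information can be read from $K$. For $\beta\in C_c^\infty(\R^d)$, define
\begin{equation*}
  q_\beta(\om)=\frac{1}{(2\pi)^d M(\om)}\int\beta(x)K(x)e^{-i\om\cdot x}\dif x .
\end{equation*}
This compares the roughness of $K$ on the support of $\beta$ with its total roughness,
one frequency at a time.

\subsection{Efficiency analysis with separated regions}

\begin{theorem} \label{thm:gap}
Let $\mu$ be temperate. The following are equivalent.
\begin{enumerate}
\item[(a)] Every tangent of $\mu$ is polynomial.
\item[(b)] $q_\beta(\om)\to0$ as $|\om|\to\infty$, for every
$\beta\in C_c^\infty(\R^d\setminus\{0\})$.
\item[(c)] $\Loss_r\to0$ for every separated pair $\D,\D'$.
\end{enumerate}
Moreover, for $1\leq p<\infty$, we have $\sum_r\Loss_r^{p/2}<\infty$ for every separated
pair if and only if $q_\beta\in L^p(\R^d)$ for every such $\beta$. In particular,
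$\KL_r\to0$ for every separated pair if and only if all of these $q_\beta$ are square
integrable. Otherwise, there is a pair with $\KL_r=\infty$ for every $r$.
\end{theorem}

This is the exact form of the principle that the method needs smoothness away from the
origin. What matters is that $K$ be smoother away from the origin than it is at the
origin. A kernel with finitely many derivatives can meet this requirement, and we will
see that an entire kernel can fail to give (c).

\subsection{Efficiency analysis with nearby data}

All tangents are constant precisely when, for any two boxes $E,E'$ of positive volume,
\begin{equation} \label{eq:avg}
  \lim_{|\om|\to\infty}\frac{\mu(\om+E)}{\mu(\om+E')}=\frac{|E|}{|E'|}.
\end{equation}
This is implied by (\ref{eq:stein}). It is weaker because it ignores oscillations that
become infinitely fine, as in $g(\om)=(2+\sin\om^2)/(1+\om^2)$.

\begin{theorem} \label{thm:near}
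Let $\mu$ be temperate. The following are equivalent.
\begin{enumerate}
\item[(a)] Every tangent of $\mu$ is constant.
\item[(b)] $\Loss_r\to0$ for all compact $\D,\D'$ and all $\delta>0$.
\item[(c)] Uniform screening holds in the following sense. Let $\D'\subset\D$ be
compact and let $\delta>0$. Let $x_1,x_2,\ldots$ be any sequence in $\D$ that has every
point of $\D$ as a subsequential limit, with bounded noise variances. Then for the first
$n$ measurements,
\begin{equation*}
  \inf_h\frac{V[h\sv\by]}{V[h\sv\by_N]}\to1\qquad\text{as } n\to\infty,
\end{equation*}
where $h$ runs over all finite linear combinations of values of $f$ on $\D'$.
\end{enumerate}
\end{theorem}

Within the temperate class, then, Stein's condition in the form (\ref{eq:avg}) is both
necessary and sufficient for uniform screening. Part (b) accounts for the exceptional
designs. However badly the sites and noise levels are chosen, the failure of screening
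is confined, up to any tolerance, to a bounded number of linear combinations. The same
argument applies to the shrinking neighborhoods of \cite{stein2011}.

\begin{corollary} \label{cor:stein}
Let $\mu$ be temperate with constant tangents. Consider a sequence of designs for
predicting $f(0)$ in which the near sites shrink to the origin and the far sites stay in
a compact set that excludes it. Suppose that the near data consistently predict the
derivative $P(-i\nabla)f(0)$ for each polynomial $P$ with $\int|P|^2M<\infty$. Then
\[
  V[f(0)\sv\by]\,/\,V[f(0)\sv\by_N]\to1 .
\]
The hypothesis on derivatives is automatic if $f$ has no mean square directional
derivative and each design has a noise-free near measurement. If $\mu$ has a density
satisfying (\ref{eq:stein}) and $g(\om+\xi)\leq C\jp{\xi}^Ng(\om)$, then the far sites may
lie anywhere outside a fixed ball about the origin.
\end{corollary}

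This is a version of Stein's conjecture in every dimension, although for
differentiable fields his hypothesis on the near sites differs from ours.

\section{Exponentially accurate conditioning} \label{sec:exp}

We now turn to kernels that are real analytic on $\R^d\setminus\{0\}$, which is the
setting where the expansions of \cite{ag} converge geometrically, and we drop assumption
(\ref{eq:temperate}). We say that \emph{no shell determines its center} if
\begin{equation} \label{eq:shell}
  V\bigl[f(0)\sv f(x),\ a\leq|x|\leq b\bigr]>0\qquad\text{for all } 0<a<b<\infty.
\end{equation}

\begin{theorem} \label{thm:analytic}
Let $K$ be real analytic away from the origin, and suppose that $\mu$ is not supported
on a finite set. The following are equivalent.
\begin{enumerate}
\item[(a)] No shell determines its center.
\item[(b)] For every separated pair $\D,\D'$, there is an $r$ with $\Loss_r<1$.
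\item[(c)] For every separated pair, there are $C,c>0$ with
$\Loss_r+\KL_r\leq C\exp(-cr^{1/d})$ for all $r$.
\end{enumerate}
Suppose that these hold, that the pair is separated, and that $\D'$ is a box. If $\bQ$
spans the kriging weights of $r=p^d$ tensor Chebyshev nodes in $\D'$, as in \cite{ag}, then
$\mathrm{KL}(\bQ)\leq C\exp(-cr^{1/d})$ for every design. The constants depend only on $K$,
$\D$ and $\D'$.
\end{theorem}

Thus the construction of Arora and Geoga satisfies a bound in which $n$, $m$, the noise
and all condition numbers are absent. When (a) fails, there is a geometry in which no
choice of $\bQ$ satisfies such a bound. The difficulty is that (\ref{eq:shell}) carries no
rate and gives no pointwise lower bound on a spectral density. The following estimate
supplies what is missing, and it holds for every stationary kernel. Let $A_\eta$ denote the
set of points of $\C^d$ at distance less than $\eta$ from $A$.

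\begin{proposition} \label{prop:rich}
Assume (\ref{eq:shell}). For every compact $A\subset\R^d$ and $\eta>0$, there is a $C$ such
that
\begin{equation*}
  \Bigl|\sum_jc_ju(x_j)\Bigr|^2\leq C\,\sup_{A_\eta}|u|^2\;V\Bigl[\sum_jc_jf(x_j)\Bigr]
\end{equation*}
for all holomorphic $u$ on $A_\eta$, all finite sets of points $x_j\in A$, and all
coefficients $c_j$.
\end{proposition}

For isotropic models, (\ref{eq:shell}) reduces to a logarithmic integral of the kind
familiar from the Szeg\H{o}-Krein theory of time series.

\begin{corollary} \label{cor:krein}
Suppose that $\mu$ has a density $g(|\om|)$ with $g$ nonincreasing. If
\begin{equation} \label{eq:krein}
  \int_1^\infty\frac{\log g(t)}{t^2}\dif t>-\infty,
\end{equation}
then no shell determines its center. Otherwise, every shell does. In particular, a scale
mixture $K(x)=\int_{(0,\infty)}e^{-t|x|^2}\dif\pi(t)$ satisfies the conditions of Theorem
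\ref{thm:analytic} if and only if (\ref{eq:krein}) holds.
\end{corollary}

By Schoenberg's theorem, these mixtures are, up to an additive constant, all of the
continuous isotropic kernels that are valid in every dimension.

\section{Analytical demonstrations} \label{sec:demo}

The examples in this section are worked by hand. Together they show that the criteria
above are distinct from one another.

\subsection{Mat\'ern, Cauchy and Gaussian kernels}

The Mat\'ern kernels have densities asymptotic to a power of $|\om|$. So do the generalized
Cauchy kernels $(1+|x|^\alpha)^{-b}$ with $0<\alpha<2$ \cite{limteo}. Both families satisfy
the conditions of all three theorems. This covers the model with $\alpha\approx1.97$ that is
fitted to sea surface temperatures in \cite{ag}.

For $\alpha=2$, and for the Gaussian kernel, (\ref{eq:krein}) fails. A ball surrounded by a
shell of data then has $\Loss_r=1$ for every $r$. This is consistent with the small numerical
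ranks reported in \cite{ag}. The conditional variances in the hole tend to zero, so a fixed
absolute accuracy does not give a fixed efficiency.

Roughness at the origin does not exclude this behavior. Let
$K(x)=\sum_{k\geq1}2^{-k}e^{-t_k|x|^2}$, with $t_1=1$ and $t_{k+1}=e^{8t_k}$. The field is
not differentiable, but $g(4t_k)\leq e^{-4t_k}$ for every $k$, and so (\ref{eq:krein}) fails.

\subsection{Exponential convergence without screening}

Let $d\geq2$ and $g(\om)=(1+\om_1^2)\jp{\om}^{-2s}$ with $s>1+d/2$. This is the sum of a
Mat\'ern field and a partial derivative of an independent copy. The kernel is analytic away
from the origin, and (\ref{eq:shell}) holds because $g$ dominates a Mat\'ern density.
Prediction across a gap therefore converges at the rate of Theorem \ref{thm:analytic}.

Along the $\om_2$ axis, however, the tangent is proportional to $1+\xi_1^2$. By Theorem
\ref{thm:near}, uniform screening fails, and no fixed number of linear combinations repairs
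it. In this precise sense, the method of \cite{ag} applies to strictly more temperate models
than screening does.

\subsection{Separable and spherical kernels}

The kernel $e^{-|x_1|-|x_2|}$ has a tangent proportional to $(1+\xi_2^2)^{-1}$, so it fails the
conditions of Theorem \ref{thm:gap}. So does the spherical kernel $(1-|x|)_+^2(1+|x|/2)$ in
$\R^3$, which has a tangent proportional to $\cos^2(\xi_1/2)$.

In $\R^2$, the spherical kernel behaves differently. Its density is
$c|\om|^{-3}+\mathcal{O}(|\om|^{-7/2})$, so all tangents are constant and $\Loss_r\to0$ in every
geometry. For a radial $\beta$ equal to one near the unit circle, Bessel asymptotics show that
$q_\beta$ oscillates with amplitude of order $|\om|^{-1/2}$. It is not square integrable. Hence
there is a separated pair for which the efficiency tends to one, although $\KL_r=\infty$ for
every $r$.

\subsection{The role of the temperate assumption}

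The density $g(\om)=\exp(-\jp{\om}/\log(1+\jp{\om}))$ satisfies (\ref{eq:stein}), but it
violates (\ref{eq:krein}). Every shell therefore determines its center. Without
(\ref{eq:temperate}), even the pointwise form of Stein's condition does not imply
$\Loss_r\to0$.

\section{Discussion} \label{sec:discussion}

We have characterized when a fixed number of linear combinations can replace an arbitrarily
large set of distant measurements. For temperate spectra, the answer is given by polynomial
tangents across a gap and by constant tangents in the presence of nearby data. For kernels
analytic away from the origin, the only obstruction to uniform exponential convergence across
a gap is a hole that can be predicted perfectly.

Several questions remain. Theorem \ref{thm:near} does not identify the optimal rate, and we do
not have an exact criterion for $\KL_r\to0$ when near data are present. The constants in Theorem
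\ref{thm:analytic} are not explicit. Finally, Proposition \ref{prop:comm} does not use
stationarity, and so it may be a useful starting point for nonstationary models.

\appendix
\section{Proofs}

We work over the complex numbers, which does not change any singular values. For a compactly
supported distribution $\phi$, let $\hat\phi(\zeta)=\int e^{i\zeta\cdot x}\dif\phi(x)$. We
identify $f(\phi)$ with $\hat\phi\in L^2(\mu)$, and we write $(\cdot,\cdot)$ and $\|\cdot\|$ for
the inner product and norm. A finite measure on a compact set $A$ gives an element of $H(A)$.
Constants $C,c>0$ may change from line to line.

\subsection{Proofs of Propositions \ref{prop:cca} and \ref{prop:comm}}

\begin{proof}[Proof of Proposition \ref{prop:cca}]
Let $E_1$ and $E_2$ be spanned by the residuals of $\bm{f}$ and $\by_F$ after regression on
$\by_N$. The $\rho_j$ are the singular values of the projection from $E_1$ to $E_2$. Choosing
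$\bQ$ amounts to choosing a subspace $S\subset E_2$ of dimension at most $r$. Let $\Pi$ be the
projection onto $S$, and let $\rho_j'$ be the canonical correlations of $(I-\Pi)E_1$ and
$E_2\ominus S$. In canonical coordinates, one reads off $L(\bQ)=(\rho_1')^2$ and
$\mathrm{KL}(\bQ)=-\frac12\sum_j\log(1-(\rho_j')^2)$.

The subspace $E_1\cap S^\perp$ has codimension at most $r$ in $E_1$ and lies in $(I-\Pi)E_1$.
On it, the projections onto $E_2$ and $E_2\ominus S$ agree. Hence
\begin{equation} \label{eq:interlace}
  \rho_j'\geq\rho_{j+r},
\end{equation}
with equality if $S$ is spanned by the first $r$ canonical variates.

In the separated case, $E_2$ lies in the orthogonal sum of $H(\D)$ and the span of the errors,
so $\rho_j\leq s_j(P_\D P_{\D'})$. For increasing noise-free designs that become dense in $\D$
and $\D'$, the projections converge strongly to $P_\D$ and $P_{\D'}$. Each $s_j$ is lower
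semicontinuous under strong convergence, so all of these bounds are attained in the limit.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:comm}]
List the entries of $\bm{f}$ and $\by$ together as variables $z_i$ with sites $x_i$. Write
$e_1=\sum a_iz_i$ using only predictands and near data, and $e_2=\sum b_iz_i$ using only near and
far data. Put $e_1^\chi=\sum\chi(x_i)a_iz_i$ and $e_2^\chi=\sum\chi(x_i)b_iz_i$. Both
$e_1^\chi-e_1$ and $e_2^\chi$ are combinations of near data, and so they are uncorrelated with
$e_1$ and $e_2$. Therefore
\begin{equation*}
  \Cov(e_1,e_2)=\Cov(e_1^\chi,e_2)-\Cov(e_1,e_2^\chi)
  =\sum_{i,j}a_ib_j\bigl(\chi(x_i)-\chi(x_j)\bigr)\Cov(z_i,z_j).
\end{equation*}
The noise contributes only when $i=j$, and those terms vanish. The sum is thus
$\Cov(Te_1^\circ,e_2^\circ)$. Since $e\mapsto e^\circ$ is a contraction, $\rho_j\leq s_j(T)$.
\end{proof}

\subsection{Two lemmas on temperate measures}

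Assume (\ref{eq:temperate}). Then $M$ is integrable, tends to zero, and is at least
$c\jp{\om}^{-N}$. Covering $\R^d$ by balls gives
\begin{equation} \label{eq:mass}
  \int\jp{\xi-\om}^{-N-d-1}\dif\mu(\xi)\leq CM(\om).
\end{equation}
In particular, convergence to a tangent $\nu$ holds against all rapidly decreasing continuous
functions. Along such a sequence,
\begin{equation} \label{eq:qlimit}
  (2\pi)^dq_\beta(\om_n)=\int\hat\beta\dif\mu_n\longrightarrow\int\hat\beta\dif\nu .
\end{equation}
Let $X_R$ be the Hilbert space of distributions supported in $B_R$ with
$\|\phi\|_X^2=\int|\hat\phi|^2M\dif\om<\infty$. It contains the finite measures on $B_R$.
Multiplying $\phi$ by a smooth cutoff equal to one near $B_R$ leaves it unchanged, which gives
\begin{equation} \label{eq:point}
  |\hat\phi(\xi)|^2\leq C_{k,R}\int|\hat\phi(\om)|^2\jp{\xi-\om}^{-k}\dif\om
  \qquad\text{for every } k.
\end{equation}
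Consequently, $M(\xi)|\hat\phi(\xi)|^2\leq C\|\phi\|_X^2$ and, by (\ref{eq:mass}),
$\|\hat\phi\|\leq C\|\phi\|_X$. We also use the following standard compactness fact. If the
transforms of distributions supported in $B_R$ obey a common polynomial bound on $\R^d$, then a
subsequence converges locally uniformly on $\C^d$ to the transform of such a distribution.

\begin{lemma} \label{lem:norm}
If every tangent is polynomial, then $\|\phi\|_X\leq C_R\|\hat\phi\|$ on $X_R$. Thus $H(B_R)$ may
be identified, with an equivalent norm, with a closed subspace of $X_R$.
\end{lemma}

\begin{proof}
Let $\mu'$ be $\mu$ plus Lebesgue measure on $B_1$. We first show that
$\|\phi\|_X^2\leq C\int|\hat\phi|^2\dif\mu'$. If not, there are transforms $F_n$ with
$\int|F_n|^2M=1$ and $\int|F_n|^2\dif\mu'\leq1/n$. Let $w=c\jp{\cdot}^{-d-1}$ have integral one.
The positive function
\begin{equation*}
  w*(|F_n|^2M)+n\,w*(|F_n|^2\mu')
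\end{equation*}
has integral at most two. At some point $\om_n$ it is therefore at most
$2|F_n(\om_n)|^2M(\om_n)$. Put $G_n=F_n(\om_n+\cdot)/F_n(\om_n)$ and
$\mu_n'=\mu'(\om_n+\cdot)/M(\om_n)$. Then
\begin{equation*}
  G_n(0)=1,\qquad \int|G_n|^2\jp{\xi}^{-N-d-1}\dif\xi\leq C,\qquad
  \int|G_n|^2w\dif\mu_n'\leq2/n.
\end{equation*}
By (\ref{eq:point}), a subsequence of $G_n$ converges to an entire function $G$ with $G(0)=1$.
Along a further subsequence, $\mu_n'$ converges either to a tangent of $\mu$ or to a positive
multiple of a translate of $\mu'$. In both cases $G$ vanishes on the support of the limit, which
has nonempty interior. This is a contradiction.

The map $\phi\mapsto\hat\phi|_{B_1}$ is compact from $X_R$ to $L^2(B_1)$. The inequality just
proved therefore shows that $X_R\to L^2(\mu)$ has closed range and a finite-dimensional kernel,
for every $R$. The small translates of a nonzero element of this kernel would span an
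infinite-dimensional subspace of the kernel on $X_{R+1}$. So the map is injective, and hence
bounded below.
\end{proof}

\begin{lemma} \label{lem:toeplitz}
For a bounded function $q$, let $T_q$ be the operator on $X_R$ with form
$\int q\,\hat\phi\,\overline{\hat\psi}\,M\dif\om$. Then $\|T_q\|\leq\|q\|_\infty$, and
$\sum_js_j(T_q)^p\leq C\|q\|_p^p$ for $1\leq p<\infty$. If $q\to0$ at infinity, then $T_q$ is
compact.
\end{lemma}

\begin{proof}
The first bound is clear. For an orthonormal basis $\{\phi_k\}$, the sum
$\sum_kM(\om)|\hat\phi_k(\om)|^2$ is the squared norm of an evaluation functional, and it is
bounded by (\ref{eq:point}). So $\operatorname{tr}T_q\leq C\|q\|_1$ for $q\geq0$. This gives the
case $p=1$, and interpolation gives the others. Truncating $q$ proves the last claim.
\end{proof}

By Fourier inversion, for finite measures $\phi,\psi$ on $B_R$,
\begin{equation} \label{eq:form}
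  \iint\beta(x-x')K(x-x')\dif\phi(x)\dif\bar\psi(x')=(T_{q_\beta}\phi,\psi)_X .
\end{equation}

\subsection{Proof of Theorem \ref{thm:gap}}

By (\ref{eq:qlimit}), (b) says that the Fourier transform of every tangent is supported at the
origin. This is (a).

\emph{Sufficiency.} Assume (b). Given a separated pair in $B_R$, choose
$\beta\in C_c^\infty(\R^d\setminus\{0\})$ equal to one on $\D'-\D$. Then (\ref{eq:form}) is the
cross-covariance of the two regions. Lemma \ref{lem:norm} gives
$s_j(P_\D P_{\D'})\leq Cs_j(T_{q_\beta})$, and Lemma \ref{lem:toeplitz} gives (c).

The same argument gives the summability statement, once we check that $q_\beta\in L^p$ implies
$q_\beta\to0$. By (\ref{eq:mass}), $|\nabla(Mq_\beta)|\leq CM$. So if $|q_\beta|\geq\eps$ at a
point, then $|q_\beta|\geq c\eps$ on a ball about that point whose radius depends only on $\eps$.
For a function in $L^p$, such points must form a bounded set.

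\emph{Necessity.} Let $\beta\in C_c^\infty(\R^d\setminus\{0\})$ and fix an integer
$k\geq N+d+1$. Cutting off a fundamental solution of a high power of the Laplacian gives
$\delta_0=\Delta^jv_1+v_2$, with $v_1,v_2\in C_c^k$ supported in an arbitrarily small ball. Then
$\beta=(\Delta^j\beta)*v_1+\beta*v_2$. It therefore suffices to treat
$\hat\beta=\hat\phi\,\overline{\hat\psi}$, where $\phi,\psi\in C_c^k$ have disjoint supports $\D'$
and $\D$. Define the wave packets
\begin{equation} \label{eq:packet}
  \phi_\om(x)=M(\om)^{-1/2}e^{-i\om\cdot x}\phi(x),
\end{equation}
and similarly $\psi_\om$. Then
$(2\pi)^dq_\beta(\om)=(P_\D P_{\D'}\hat\phi_\om,\hat\psi_\om)$. By (\ref{eq:mass}), the packets
are bounded in $L^2(\mu)$. Their transforms tend to zero locally uniformly as $|\om|\to\infty$, so
they tend to zero weakly. Compactness of $P_\D P_{\D'}$ thus gives (b).

Next, for $h\in L^2(\mu)$, the Cauchy-Schwarz inequality and (\ref{eq:mass}) give
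\[
  |(h,\hat\phi_\om)|^2\leq C\int|h(\xi)|^2|\hat\phi(\xi-\om)|\dif\mu(\xi),
  \qquad\text{so}\qquad
  \int|(h,\hat\phi_\om)|^2\dif\om\leq C\|h\|^2 .
\]
Let $a_j,b_j$ be the singular vectors of $P_\D P_{\D'}$, with singular values $\rho_j$, and put
$c_j(\om)=|(\hat\phi_\om,a_j)(b_j,\hat\psi_\om)|$. Then $\sum_jc_j\leq C$, $\int c_j\leq C$, and
$|q_\beta|\leq\sum_j\rho_jc_j$. H\"older's inequality gives $\int|q_\beta|^p\leq C\sum_j\rho_j^p$.

Finally, by Proposition \ref{prop:cca}, $\KL_r$ tends to zero if $\sum_j\rho_j^2<\infty$ and is
infinite for every $r$ otherwise. \qed

\subsection{Proofs of Theorem \ref{thm:near} and Corollary \ref{cor:stein}}

\begin{proof}[Proof of Theorem \ref{thm:near}]
\emph{Step 1: (a) implies (b).} Choose $\chi\in C_c^\infty$ as in Proposition \ref{prop:comm}, and
write $\chi(x)=\int e^{i\xi\cdot x}\check\chi(\xi)\dif\xi$. Let $\D\cup\D'\subset B_R$, let
$\theta\in C_c^\infty$ equal one on $B_{2R}$, and put $\beta_\xi(z)=\theta(z)(1-e^{-i\xi\cdot z})$.
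For $x,x'\in B_R$,
\begin{equation*}
  \chi(x)-\chi(x')=\int\check\chi(\xi)e^{i\xi\cdot x}\beta_\xi(x-x')\dif\xi .
\end{equation*}
By (\ref{eq:form}), the form in (\ref{eq:comm}) is represented on $X_R$ by
$\int\check\chi(\xi)T_{q_{\beta_\xi}}U_\xi\dif\xi$, where $U_\xi$ is multiplication by
$e^{i\xi\cdot x}$. The norms of both factors grow at most polynomially in $\xi$, by
(\ref{eq:temperate}) and (\ref{eq:mass}). Since $\beta_\xi(0)=0$ and all tangents are constant,
(\ref{eq:qlimit}) shows that $q_{\beta_\xi}\to0$ at infinity. Each integrand is therefore compact,
and so is the integral. By Lemma \ref{lem:norm}, (\ref{eq:comm}) holds with a compact $T$ on
$H(B_R)$. Proposition \ref{prop:comm} gives (b).

\emph{Step 2: (a) implies (c).} Let $Y$ be the closed span of all near measurements in the infinite
sequence. Averaging measurements whose sites converge to $x\in\D'$ shows that $f(x)\in Y$. Let $e_n$
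be any residual of a predictand at stage $n$, scaled to unit variance. It lies in $Y$ and is
orthogonal to the near measurements among the first $n$. Hence $e_n\to0$ weakly, and
$\|Te_n^\circ\|\to0$. By Proposition \ref{prop:comm}, the loss of efficiency for this predictand is
at most $\|Te_n^\circ\|^2$. The predictands were arbitrary, so (c) follows.

\emph{Step 3: a consequence of either (b) or (c).} Let $\D'$ and $\mathcal{F}$ be compact sets at
distance at least $\delta$. Let $\mathcal{C}$ be a set of points at distance less than $\delta$ from
$\D'$, such that $\D=\D'\cup\mathcal{C}\cup\mathcal{F}$ is compact. Let $\Pi_1,\Pi_2$ be the
projections onto
\begin{equation*}
  E_1=H(\D'\cup\mathcal{C})\ominus H(\mathcal{C}),\qquad
  E_2=H(\mathcal{F}\cup\mathcal{C})\ominus H(\mathcal{C}).
\end{equation*}
We claim that $\Pi_2\Pi_1$ is compact. If not, there is a $\gamma>0$ with
$s_j(\Pi_2\Pi_1)>\gamma$ for all $j$.

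Take any $r$ and any finite list of noise-free measurements in $\D$, of which $k$ lie outside
$\mathcal{C}\cup\mathcal{F}$. Replace $\D'$, $\mathcal{C}$ and $\mathcal{F}$ by increasing finite
subsets that become dense and contain the given sites. The resulting projections converge strongly
to $\Pi_1$ and $\Pi_2$, so eventually their product has $s_{r+k+1}>\gamma$. Now condition also on the
$k$ remaining measurements. By (\ref{eq:interlace}), with the two spaces exchanged, the resulting
design has $\rho_{r+1}>\gamma$.

Thus every finite list extends to a design with $\rho_{r+1}>\gamma$, which contradicts (b). To
contradict (c), alternate such extensions with the addition of the next term of a sequence that
accumulates at every point of $\D$. This proves the claim.

\emph{Step 4: the claim implies (a).} Taking $\mathcal{C}=\emptyset$ and applying Theorem
\ref{thm:gap}, we see that every tangent is polynomial. So Lemma \ref{lem:norm} is available.
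Suppose that $\mu_n\to P(\xi)\dif\xi$ along frequencies $\om_n$. Now take $\delta=1$ and
\[
  \D'=B_1,\qquad \mathcal{C}=\{1\leq|x|<2\},\qquad \mathcal{F}=\{2\leq|x|\leq3\}.
\]
Fix a smooth $u$ supported in the interior of $B_1$. For measures $\psi$ on $B_3$, define
\begin{equation*}
  \ell_n(\psi)=M(\om_n)^{1/2}\int e^{i\om_n\cdot x}u(x)\dif\psi(x)
  =M(\om_n)^{1/2}\int\hat\psi(\om_n+\xi)\check u(\xi)\dif\xi .
\end{equation*}
By (\ref{eq:temperate}) and Lemma \ref{lem:norm}, $|\ell_n(\psi)|\leq C\|\hat\psi\|$. So
$\ell_n(\psi)=(\hat\psi,h_n)$ for a bounded sequence $h_n\in H(B_3)$. Since $M(\om_n)\to0$, this
sequence tends to zero weakly. It is orthogonal to $H(\mathcal{C}\cup\mathcal{F})$, because $u$
vanishes there.

The addition map $W:E_1\oplus E_2\to H(B_3)\ominus H(\mathcal{C})$ has dense range, and $W^*W-I$ is
compact by the claim. Hence $W$ is onto and has a bounded linear right inverse. We may therefore
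write $h_n=a_n+b_n$, where $a_n\in E_1$ and $b_n\in E_2$ tend to zero weakly. From $\Pi_2h_n=0$ we
get $b_n=-\Pi_2\Pi_1a_n$, which tends to zero in norm. Since $E_1\subset H(B_2)$, there are finitely
supported measures $\phi_n$ on $B_2$ with $\|h_n-\hat\phi_n\|\to0$.

By Lemma \ref{lem:norm} and (\ref{eq:point}), the functions
$G_n=M(\om_n)^{1/2}\hat\phi_n(\om_n+\cdot)$ obey a common polynomial bound. A subsequence converges
to $\hat\phi$, for a distribution $\phi$ supported in $B_2$. Let $\psi$ be smooth and supported in
$B_3$, and apply $\ell_n$ to the packet $\psi_{\om_n}$ of (\ref{eq:packet}). This gives
\begin{equation*}
  \int u\psi\dif x=\int\hat\psi\,\overline{G_n}\dif\mu_n+o(1)
  \longrightarrow\int\hat\psi\,\overline{\hat\phi}\,P\dif\xi .
\end{equation*}
So $u=(2\pi)^dP(-i\nabla)\bar\phi$ in the interior of $B_3$. Both sides are supported in $B_2$, so
the identity holds on $\R^d$. If $P$ had a zero $\zeta\in\C^d$, it would follow that
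$\int u(x)e^{-i\zeta\cdot x}\dif x=0$ for every choice of $u$, which is false. Hence $P$ is constant.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:stein}]
Let $e_n$ be the residual of $f(0)$ given the near data, scaled to unit variance. As in Step 2, it
suffices to show that $e_n^\circ\to0$ weakly. A weak limit point $h$ lies in $H(B_\eps)$ for every
$\eps>0$. By Lemma \ref{lem:norm}, it comes from a distribution in $X_1$ supported at the origin, and
so it is one of the derivatives in the statement. Since $e_n$ is orthogonal to the near data, which
predict $h$ consistently, $(e_n^\circ,h)\to0$. Thus $h=0$.

If a nonconstant polynomial lies in $L^2(M\dif\om)$, then by (\ref{eq:temperate}) so do its finite
differences, and hence so does a real polynomial of degree one. In that case $f$ has a directional
derivative. For a field with no such derivative, the hypothesis therefore concerns only $f(0)$, and it
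follows from continuity.

For the last claim, use $\sqrt g$ to identify $L^2(\mu)$ with $L^2(\R^d)$. Then (\ref{eq:comm}) holds
on all of $\R^d$ for the operator with integral kernel
\[
  t(\om,\xi)=\check\chi(\xi-\om)\,\frac{g(\om)-g(\xi)}{\sqrt{g(\om)g(\xi)}} .
\]
Its part with $|\om|\leq R$ is Hilbert-Schmidt. The remainder has norm at most
$\int\sup_{|\om|>R}|t(\om,\om+\xi)|\dif\xi$, which tends to zero as $R\to\infty$ by (\ref{eq:stein})
and dominated convergence. So $T$ is again compact.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rich}}

We use the following form of the Ohsawa-Takegoshi theorem \cite{ot}, obtained by extending across one
hyperplane at a time. Let $\Psi$ be plurisubharmonic on $\C^k$ and let $Y$ be a complex linear
subspace. Every holomorphic $\Phi$ on $Y$ with $\int_Y|\Phi|^2e^{-\Psi}<\infty$ has an entire extension
with $\int_{\C^k}|\Phi|^2e^{-\Psi}\jp{z}^{-2J}<\infty$, where the integer $J$ depends only on $k$.

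\emph{Step 1: a bound on a product.} Let $A\subset B_R$, let $\phi=\sum_jc_j\delta_{x_j}$, and put
$F=\hat\phi$. Fix $0<a<1/2$, to be chosen at the end. Let $e$ be the residual of $f(0)$ given the field
on $\{a\leq|x|\leq2R+a\}$, and put $v(x)=\Cov(f(x),e)$. Then $v$ is continuous and vanishes on this
shell, and $v(0)>0$ by (\ref{eq:shell}). Let $v_0$ be $v$ times the indicator of $B_a$, and let
$G=\hat v_0$, which is not identically zero.

The function $\phi*v_0$ is supported in $B_{R+a}$, and there it equals $\sum_jc_jv(x-x_j)$. By
stationarity, this is at most $\|e\|\|F\|$ in absolute value. With $R'=R+a$, we obtain
\begin{equation} \label{eq:FG}
  |F(\zeta)G(\zeta)|\leq C\|F\|e^{R'|\im\zeta|},\qquad |G(\zeta)|\leq Ce^{a|\im\zeta|},
  \qquad \zeta\in\C^d.
\end{equation}

\emph{Step 2: removing the zeros of $G$.} Let $\Lambda(\zeta,t)$ be the mean of $\log|G|$ over the ball
in $\C^d$ with center $\zeta$ and radius $t$. It is continuous, plurisubharmonic in $\zeta$, and
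increasing and convex in $\log t$. Define
\[
  W(\zeta)=\sup_{t\geq1}\bigl(\Lambda(\zeta,t)-R't\bigr).
\]
Since $R'>a$, the supremum is locally taken over a bounded range of $t$. So $W$ is continuous and
plurisubharmonic. The submean inequality for $\log|F|$ and (\ref{eq:FG}) give
\begin{equation} \label{eq:W}
  |F(\zeta)|e^{W(\zeta)}\leq C\|F\|e^{R'|\im\zeta|},\qquad e^{W(\zeta)}\leq Ce^{a|\im\zeta|}.
\end{equation}

We also need a lower bound. Let $t=|\zeta|\geq1/a$. On the ball of radius $2t$ about the origin, the
function $C+2at-\log|G|$ is nonnegative and has mean at most $C+2at-\Lambda(0,1)$. That ball contains
the ball of radius $t$ about $\zeta$. Hence $\Lambda(\zeta,t)\geq-C-C_dat$, where $C_d$ denotes a
constant depending only on $d$. Also, $\Lambda(\zeta,2t)\leq C+3at$. Convexity in $\log t$ now gives
\[
  \Lambda(\zeta,at)\geq\Lambda(\zeta,t)-\log_2(1/a)\bigl(\Lambda(\zeta,2t)-\Lambda(\zeta,t)\bigr)
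  \geq-C-C_d\,at\log(1/a).
\]
It follows that, on all of $\C^d$,
\begin{equation*}
  W(\zeta)\geq-C-\gamma|\zeta|,\qquad\text{where }\gamma=C_d\,a\log(1/a)+(R+1)a .
\end{equation*}
Here $C$ depends on $a$, but $\gamma\to0$ as $a\to0$.

\emph{Step 3: an expansion of the point mass.} Apply the extension theorem on $\C^d\times\C^d$, with
$\Psi(\zeta,\zeta')=2W(\zeta)+4\gamma|\zeta'|$, to the constant function one on the diagonal. The lower
bound on $W$ makes the required integral finite. We obtain an entire function $\Phi$, independent of
$\phi$, with $\Phi(\zeta,\zeta)=1$. Insert (\ref{eq:W}) into its integral bound, and apply the submean
inequality on unit balls to $\Phi$ and to $F\Phi$. This gives
\begin{equation*}
  |\Phi(\zeta,\zeta')|\leq C\jp{\zeta}^Je^{a|\im\zeta|+3\gamma|\zeta'|},\qquad
  |F(\om)\Phi(\om,\zeta')|\leq C\|F\|\jp{\om}^Je^{3\gamma|\zeta'|}\quad(\om\in\R^d).
\end{equation*}
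Expand $\Phi(\zeta,\zeta')=\sum_\alpha\Phi_\alpha(\zeta)(\zeta')^\alpha$. By Cauchy's estimates,
\begin{equation} \label{eq:coef}
  |\Phi_\alpha(\zeta)|\leq C\frac{(9\gamma)^{|\alpha|}}{\alpha!}\jp{\zeta}^Je^{a|\im\zeta|},\qquad
  |F(\om)\Phi_\alpha(\om)|\leq C\|F\|\frac{(9\gamma)^{|\alpha|}}{\alpha!}\jp{\om}^J .
\end{equation}
The Paley-Wiener-Schwartz theorem gives $\Phi_\alpha=\hat w_\alpha$ for distributions $w_\alpha$
supported in $B_a$.

Choose $a$ so small that $a<\eta/8$ and $36\sqrt d\,\gamma<\eta$. Let $x\in A$, let $u$ be holomorphic on
$A_\eta$, and put $u_\alpha=(-i\nabla)^\alpha u$. Within distance $\eta/4$ of $x$, the derivatives of
$u_\alpha$ of order at most $J+d+1$ are bounded by $C\alpha!\,(4\sqrt d/\eta)^{|\alpha|}$ times the
maximum of $|u|$ on the complex ball of radius $3\eta/4$ about $x$. We claim that
\begin{equation} \label{eq:expand}
  u(x)=\sum_\alpha w_\alpha\bigl[u_\alpha(x+\cdot)\bigr].
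\end{equation}
By the first bound in (\ref{eq:coef}), the series converges geometrically and is continuous in $u$ for
the uniform norm on that complex ball. For $u=e^{i\zeta\cdot x}$, the identity is $\Phi(\zeta,\zeta)=1$.
Combinations of exponentials approximate polynomials, and hence $u$, uniformly on the ball. This proves
(\ref{eq:expand}).

\emph{Step 4: conclusion.} Summing (\ref{eq:expand}) over the points $x_j$ gives
$\sum_jc_ju(x_j)=\sum_\alpha(\phi*w_\alpha)[u_\alpha]$. The distribution $\phi*w_\alpha$ is supported in
$A+B_a$ and has transform $F\Phi_\alpha$. Multiply $u_\alpha$ by a fixed smooth cutoff that equals one
near $A+B_a$ and is supported in $A+B_{\eta/4}$. Parseval's formula and the second bound in
(\ref{eq:coef}) then bound each term by
\[
  C\|F\|\,(36\sqrt d\,\gamma/\eta)^{|\alpha|}\sup_{A_\eta}|u| .
\]
The sum over $\alpha$ converges, which proves the proposition. \qed

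\subsection{Proofs of Theorem \ref{thm:analytic} and Corollary \ref{cor:krein}}

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
Clearly (c) implies (b). Suppose that (a) fails for the radii $a<b$. Put $\D'=B_{a/4}$ and
$\D=\{a/2\leq|x|\leq b+a\}$. By stationarity, $H(\D')\subset H(\D)$. The support of $\mu$ is infinite, and
exponentials with distinct frequencies are linearly independent on a ball. So $H(\D')$ is
infinite-dimensional, $\Loss_r=1$ for every $r$, and (b) fails.

Now assume (a), fix a separated pair, and put $\rho_j=s_j(P_\D P_{\D'})$. For small $\eta$, the function
$K(z-z')$ is holomorphic and bounded on $\D'_\eta\times\D_\eta$. For a finitely supported $\psi$ on $\D$,
put $u_\psi(z)=\int K(z-x')\dif\bar\psi(x')$. Apply Proposition \ref{prop:rich} first on $\D$ and then on
$\D'$. For finitely supported $\phi$ on $\D'$ and any fixed $0<\eta'\leq\eta$, this gives
\begin{equation} \label{eq:two}
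  \sup_{\D'_\eta}|u_\psi|\leq C\|\hat\psi\|,\qquad
  |(\hat\phi,\hat\psi)|=\Bigl|\int u_\psi\dif\phi\Bigr|\leq C\|\hat\phi\|\sup_{\D'_{\eta'}}|u_\psi| .
\end{equation}
Cover $\D'$ by finitely many balls of radius $\eta/4$ with centers in $\D'$. Requiring $u_\psi$ to vanish to
order $p$ at each center imposes at most $Cp^d$ linear conditions on $\psi$. Under these conditions, the
Schwarz lemma gives $|u_\psi|\leq C2^{-p}\|\hat\psi\|$ on $\D'_{\eta/4}$. Hence
$\rho_j\leq C\exp(-cj^{1/d})$.

Next we show that $\rho_1<1$. Otherwise, by compactness, there is a nonzero $h\in H(\D)\cap H(\D')$. Let
$\hat\phi_n\to h$ and $\hat\psi_n\to h$, with $\phi_n$ and $\psi_n$ finitely supported on $\D'$ and $\D$.
Apply Proposition \ref{prop:rich} on $\D\cup\D'$ to $\phi_n-\psi_n$, with $u=e^{i\om\cdot z}$ near $\D'$ and
$u=0$ near $\D$. This shows that $\hat\phi_n(\om)\to0$ for every $\om$, so $h=0$, a contradiction.
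Proposition \ref{prop:cca} now gives (c).

Finally, consider the Chebyshev construction, with the notation of the proof of Proposition
\ref{prop:cca}. The space $S$ is spanned by the conditional expectations of $f$ at the nodes. So a
combination $e=\sum_i\psi_iy_i$ is orthogonal to $S$ exactly when $u_\psi$ vanishes at the nodes. Tensor
Chebyshev interpolants of bounded holomorphic functions converge geometrically on a smaller complex
neighborhood of the box \cite{trefethen}. Since $\|\hat\psi\|\leq\|e\|$, (\ref{eq:two}) shows that such an
$e$ has correlation at most $Ce^{-cp}$ with every $h\in E_1$.

We have $((I-\Pi)h,e)=(h,e)$ and $\|(I-\Pi)h\|^2\geq(1-\rho_1^2)\|h\|^2$. Therefore
$\rho_j'\leq C\min(e^{-cp},\rho_j)$. Also, $\rho_1'\leq\rho_1<1$, because
$V[h\sv\by]\geq(1-\rho_1^2)V[h]$. It follows that
\[
  \mathrm{KL}(\bQ)\leq C\sum_j(\rho_j')^2\leq Ce^{-cp}\sum_j\rho_j\leq Ce^{-cp}. \qedhere
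\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:krein}]
We use two classical facts \cite{koosis}. First, if $\vartheta\geq0$ is nondecreasing and
$\int_1^\infty\vartheta(t)t^{-2}\dif t<\infty$, then there are nonzero smooth functions on $\R$ with
arbitrarily small support whose transforms are $\mathcal{O}(e^{-\vartheta(|t|)})$. Second, a nonzero entire
function $G$ of exponential type that is bounded on $\R$ satisfies
$\int\log|G(t)|\jp{t}^{-2}\dif t>-\infty$.

Assume (\ref{eq:krein}) and let $a>0$. Taking tensor products in the first fact and translating, we find a
smooth $v$ supported in $\{|x|<a\}$ with $v(0)\neq0$ and $\int|\hat v|^2/g<\infty$. For any measure $\phi$ on
the shell, the Cauchy-Schwarz inequality gives
$|v(0)|=|\int v\dif(\delta_0-\phi)|\leq C\|1-\hat\phi\|$. This is (\ref{eq:shell}).

Conversely, suppose that one shell, with radii $a<b$, does not determine its center. The proof of
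(\ref{eq:FG}) then applies with $R=(b-a)/2$ to every finite measure on $B_R$. Given a large $\om$, take
\[
  F(\xi)=\prod_{j=1}^d\operatorname{sinc}^k\!\left(\frac{R(\xi_j-\om_j)}{k\sqrt d}\right),
  \qquad k=\left\lfloor\frac{R|\om|}{2ed}\right\rfloor,
\]
where $\operatorname{sinc}t=t^{-1}\sin t$. This is the transform of such a measure. It satisfies $F(\om)=1$
and $|F|\leq1$, and $|F(\xi)|\leq e^{-k}$ when $|\xi-\om|\geq|\om|/2$. So (\ref{eq:FG}) gives
\[
  |G(\om)|^2\leq C|\om|^dg(|\om|/2)+Ce^{-c|\om|}.
\]
Apply the second fact on a line through the origin on which $G$ is not identically zero. With
$\vartheta=-\log g$, we obtain $\int_1^\infty\min(\vartheta(t),t)\,t^{-2}\dif t<\infty$. If
$\vartheta(t_0)\geq t_0$, then the integral over $[t_0,\infty)$ is at least one, by monotonicity. Hence
$\vartheta(t)<t$ for all large $t$, and (\ref{eq:krein}) follows.

A scale mixture is analytic away from the origin and has a radially decreasing density, so the last
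statement follows from Theorem \ref{thm:analytic}.
\end{proof}

\end{document}
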